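# The Complexity of Sparse Nonnegative Tensor Factorization and Completion at Fixed Tubal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ng proved nearly minimax error bounds for recovering the tensor-tensor product of a nonnegative tensor and a sparse nonnegative tensor from partial and noisy observations. Their estimator is a global minimizer of a nonconvex program. We determine how hard it is to compute accurate factors when the inner dimension $r$ is fixed. For matrices, exact factorization at fixed $r$ takes polynomial time. For the tensor-tensor product, we show that reaching a small constant mean squared error with nonnegative factors is NP-hard. This holds for $r=1$, for bounded, noiseless and complete data, and even if the output may have any constant inner dimension. The obstruction disappears when the product is truncated at the known bound on its entries. For a tensor with $n$ entries and a fixed sampling ratio, linear programming then attains the order of the known error bound, up to any fixed additive constant, in time $n^{O(r\log n)}$. This covers Gaussian noise, Laplace noise and Poisson observations. The untruncated product is accurate in mean absolute error, and under the exponential time hypothesis that guarantee requires time $n^{(\log n)^{1-o(1)}}$.

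## I. Introduction

The tensor-tensor product [2] multiplies third-order tensors like matrices, with tubes as entries and cyclic convolution as multiplication. Nonnegative tensor factorization (NTF) under this product represents data by a few nonnegative patterns and their shifts. With one sparse factor, it has been used to learn dictionaries for tomography, compression and deblurring [3], [4].

Zhang and Ng [1] developed the statistical theory of this model, building on the matrix theory of Soni et al. [5]. They showed that a penalized maximum likelihood estimator is minimax up to a logarithmic factor. They also pointed out that their bounds concern a global minimizer, which their alternating direction method of multipliers (ADMM) is not known to find. They asked for an analysis of that method and of an $\ell_1$ relaxation. Behind both questions is a more basic one: can any efficient algorithm return nonnegative factors with the promised accuracy?

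Neighboring problems suggest that it can when $r$ is small. Without sign constraints, the tensor singular value decomposition (SVD) finds a factorization in polynomial time [2]. Nonnegative matrix factorization (NMF) is NP-hard when the rank is part of the input [6], and so is finding a best rank-two approximation [7]. However, when an exact NMF of fixed rank exists, it can be found in polynomial time [8], [9]. A related convolutive model is tractable under a separability assumption [10]. Decomposing a distribution as a convolution [11] and recognizing a sumset [12] are NP-hard, but these results concern exact or high-precision solutions. They do not exclude consistent estimation.

We show that the answer is negative even for $r=1$. We then identify a slightly weaker goal whose complexity is exactly quasi-polynomial. Table 1 compares the results.

*Table 1. Finding factors when an exact factorization exists.*

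| Model | Accuracy | Complexity |
|---|---|---|
| Tensor-tensor product, signed factors [2] | exact | polynomial |
| NMF, fixed $r$ [8], [9] | exact | polynomial |
| Separable convolutive NMF [10] | exact | polynomial |
| NTF, $r=1$ (this paper) | constant mean squared error | NP-hard |
| NTF, fixed $r$ (this paper) | constant mean absolute error | $n^{O(\log n)}$, nearly optimal |

Our contributions are as follows.

1. We prove that no polynomial-time algorithm returns a consistent nonnegative product, under any of the three noise models of [1], unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. We give a quasi-polynomial algorithm that keeps the inner dimension $r$ and needs no separability, incoherence or initialization.
3. We bound the error of its truncated output under general noise and missing entries.
4. We show that the dependence of its running time on $n$ is optimal up to factors of $\log\log n$ in the exponent.

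The main new tool is an encoding of Boolean satisfiability in the Fourier supports of a factorization with $r=1$. The other tools are borrowed. The algorithm uses correlation rounding [13], in the form that Brandão and Harrow used for free games [14], followed by Maurey's sampling argument [15]. Correlation rounding was recently applied to entrywise low-rank approximation in [16]. Packing $\sqrt q$ of $q$ constraints into one row comes from birthday repetition [17]. Our proof that violated constraints create large entries uses the entropic form of Chang's inequality [18].

Section II fixes notation, and Section III describes the model. Sections IV and V state the upper and lower bounds. Section VI gives the algorithms, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

We assume $n_1,n_2,n_3\ge2$, and write $n=n_1n_2n_3$ and $[p]=\{1,\dots,p\}$. The third index of a tensor ranges over $\mathbb Z_{n_3}$, and fixing the first two indices gives a *tube*. The letter $z$ denotes an index triple. Norms, inequalities and the minimum $\wedge$ are entrywise, and $C$ denotes an absolute constant. For tensors with $n$ entries, put

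$$\operatorname{MAE}(\mathcal X,\mathcal Y)=\frac{\|\mathcal X-\mathcal Y\|_1}{n},\qquad \operatorname{MSE}(\mathcal X,\mathcal Y)=\frac{\|\mathcal X-\mathcal Y\|_F^2}{n}.$$

**Definition II.1** [2]. For $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$,

$$(\mathcal A\diamond\mathcal B)_{ijk}=\sum_{l=1}^r\sum_{k'\in\mathbb Z_{n_3}}\mathcal A_{i,l,k-k'}\,\mathcal B_{ljk'}.$$

If both factors are nonnegative, we call this a *nonnegative product* of inner dimension $r$. It is *elementary* if $r=1$.

Mutual information $I(\cdot\,;\cdot)$ is measured in nats. By Pinsker's inequality, the joint law of $U$ and $V$ is within $\ell_1$ distance $\sqrt{2I(U;V)}$ of the product of its marginals. We also use two known results.

**Fact II.1** ([19], with the linear-size occurrence reduction of [20]). There is a polynomial-time map from 3-CNF formulas with $q_0$ clauses to 3-CNF formulas with $q_0(\log q_0)^{O(1)}$ clauses, in which each clause has three distinct variables and each variable occurs at most five times. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates a fixed positive fraction of the output clauses.

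**Fact II.2** (Warren's bound, see [21]). If $P\ge D$, then $P$ polynomials of degree at most two in $D$ real variables have at most $(16eP/D)^D$ sign patterns in $\{-,0,+\}^P$.

The *exponential time hypothesis* (ETH) states that 3-SAT with $q_0$ clauses cannot be decided in time $2^{o(q_0)}$ [22].

## III. The Sparse NTF and Completion Model

As in [1], the unknown tensor is a nonnegative product of inner dimension $r\le\min\{n_1,n_2\}$ with

$$\mathcal X^*=\mathcal A^*\diamond\mathcal B^*,\qquad \|\mathcal B^*\|_0\le s,\qquad \mathcal X^*\le c/2. \tag{1}$$

Rescale the factors so that each nonzero lateral slice of $\mathcal A^*$ has maximum $1$, and set to zero the slices of $\mathcal B^*$ that multiply a zero slice. Each entry of $\mathcal B^*$ is then at most some entry of $\mathcal X^*$. We may therefore assume

$$0\le\mathcal A^*\le1,\qquad 0\le\mathcal B^*\le c/2,\qquad \|\mathcal B^*\|_1\le sc/2. \tag{2}$$

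Each index belongs to the observed set $\Omega$ independently with probability $\gamma=m/n$. For $z\in\Omega$ we observe $\mathcal Y_z=\mathcal X^*_z+W_z$. The $W_z$ are independent of each other and of $\Omega$, and satisfy

$$\mathbb E e^{\lambda W_z}\le e^{\nu^2\lambda^2}\qquad\text{for }|\lambda|\le1/\nu. \tag{3}$$

In particular, $\mathbb EW_z^2\le2\nu^2$.

The estimator of [1] minimizes the negative log-likelihood plus a multiple of $\|\mathcal B\|_0$ over discretized nonnegative products bounded by $c$. For fixed amplitude and noise parameters, its expected MSE is $O((rn_1n_3+s)\log n/m)$.

## IV. Upper Bounds

The first theorem is deterministic. It meets all the convex constraints exactly and relaxes only the equation $\mathcal X=\mathcal A\diamond\mathcal B$.

**Theorem IV.1.** *Let $\mathfrak K\subseteq[0,c]^{n_1\times n_2\times n_3}$ be a polytope given by rational linear inequalities, possibly with auxiliary variables. Let $S\ge0$ and $0<\delta\le1$. Algorithm 1 runs in time $(n_1n_3)^{O(r\delta^{-2}\log(rn_3))}$ times a polynomial in the input size. It either reports infeasibility or returns $\mathcal X\in\mathfrak K$ and factors of inner dimension $r$ with*

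$$0\le\mathcal A\le1,\qquad\mathcal B\ge0,\qquad\|\mathcal B\|_1\le S \tag{4}$$

*and $\operatorname{MAE}(\mathcal X,\mathcal A\diamond\mathcal B)\le\delta c$. It does not report infeasibility if $\mathfrak K$ contains a product of inner dimension $r$ whose factors satisfy (4).*

The proof is in Appendix A. Applying the theorem to a level set of the squared loss gives an estimator, which is analyzed in Appendix B.

**Theorem IV.2.** *Assume (1) and (3), and let $\kappa\ge1$. Algorithm 2 runs in time $(n_1n_3)^{O(r\kappa^4\gamma^{-2}\log(rn_3))}$ times a polynomial in the input size. It returns nonnegative factors $\mathcal A,\widetilde{\mathcal B}$ of inner dimension $r$ with $\mathbb E\|\widetilde{\mathcal B}\|_0\le\kappa s$. The truncated product $\widetilde{\mathcal X}=(\mathcal A\diamond\widetilde{\mathcal B})\wedge c$ satisfies*

$$\mathbb E\operatorname{MSE}(\widetilde{\mathcal X},\mathcal X^*)\le C(\nu+c)^2\left(\frac{(rn_1n_3+\kappa s)\log n}{m}+\frac1\kappa\right) \tag{5}$$

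*and $\mathbb E\operatorname{MAE}(\widetilde{\mathcal X},\mathcal A\diamond\widetilde{\mathcal B})\le3c/\kappa$.*

For fixed $r$, $\gamma$ and $\kappa$, the time is $n^{O(\log n)}$, and (5) is the order of the bound of [1] plus an arbitrarily small constant.

**Proposition IV.1.** *Theorem IV.2 holds with $\nu=\sigma$ for Gaussian noise of variance $\sigma^2$, with $\nu=\sqrt2\,\tau$ for Laplace noise of scale $\tau$, and with $\nu=\max\{1,\sqrt c\}$ for Poisson observations. The Poisson case needs no positive lower bound on $\mathcal X^*$.*

**Remark IV.1.** For small $\gamma$, one can start from any estimate $\bar{\mathcal X}$, such as the convex estimator of [23]. Take $S=sc/2$ and $\mathfrak K=\{0\le\mathcal X\le c:\operatorname{MAE}(\mathcal X,\bar{\mathcal X})\le v\delta c\}$, where $v$ is the least integer for which Algorithm 1 succeeds. The triangle inequality gives

$$\operatorname{MAE}(\mathcal A\diamond\mathcal B,\mathcal X^*)\le2\operatorname{MAE}(\bar{\mathcal X},\mathcal X^*)+2\delta c,$$

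and the running time does not depend on $\gamma$.

**Remark IV.2.** Appendix B also gives an error bound for the $\ell_1$ model proposed in [1], in constrained form. Let $\mathcal X=\mathcal A\diamond\mathcal B\le c/2$ minimize the squared loss subject to (4) with $S=sc/2$. The argument applies with zero residual. Combining (5) and (9) with $\kappa=\sqrt{m/(s\log n)}$ gives

$$\mathbb E\operatorname{MSE}(\mathcal X,\mathcal X^*)\le C(\nu+c)^2\left(\frac{rn_1n_3\log n}{m}+\sqrt{\frac{s\log n}{m}}\right).$$

If this value of $\kappa$ is below $1$, the bound is trivial.

## V. Computational Lower Bounds

Theorem IV.2 truncates its output and takes quasi-polynomial time. This section explains why.

Let $\mathfrak P(\zeta,c,\beta)$ be the family of tensors of the form (1) with

$$r=1,\qquad n_1=n_2\ge n_3,\qquad s\le n_2n_3^\beta,\qquad \zeta\le\mathcal X^*\le c/2,$$

and with average entry $1$. Input tensors are specified to entrywise accuracy $n^{-3}$.

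There is an absolute constant $\varepsilon_0>0$ with the following property. For every integer $\rho\ge1$ and every $\beta\in(0,1)$, there are constants $0<\zeta<c$ for which the next three statements hold with $\mathfrak P=\mathfrak P(\zeta,c,\beta)$.

**Theorem V.1.** *It is NP-hard to distinguish tensors in $\mathfrak P$ from tensors $\mathcal Y$ such that $\operatorname{MSE}(\mathcal X,\mathcal Y)\ge\varepsilon_0^2$ for every nonnegative product $\mathcal X$ of inner dimension $\rho$.*

**Theorem V.2.** *Assume ETH. For some absolute constant $C$, no algorithm running in time $n^{\log n/(\log\log n)^C}$ distinguishes tensors in $\mathfrak P$ from tensors $\mathcal Y$ such that $\operatorname{MAE}(\mathcal X,\mathcal Y)\ge\varepsilon_0$ for every nonnegative product $\mathcal X$ of inner dimension $\rho$.*

Theorem IV.1 with $\delta=\varepsilon_0/(2c)$ solves the second problem in time $n^{O(\log n)}$, so the two bounds nearly match.

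**Proposition V.1.** *Fix $\gamma\in(0,1]$ and one of the three noise models. Consider randomized estimators that return nonnegative factors $\mathcal A,\mathcal B$ of inner dimension $\rho$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has $\mathbb E\operatorname{MSE}(\mathcal A\diamond\mathcal B,\mathcal X^*)\le\varepsilon_0^2/10$ for all sufficiently large $\mathcal X^*\in\mathfrak P$.*
2. *Under ETH for randomized algorithms, no estimator with the running time of Theorem V.2 has $\mathbb E\operatorname{MAE}(\mathcal A\diamond\mathcal B,\mathcal X^*)\le\varepsilon_0/10$ for all sufficiently large $\mathcal X^*\in\mathfrak P$.*

The proofs are in Appendices C and D.

**Remark V.1.** On $\mathfrak P$ the bounds of [1] are $O(\log n_1/n_1)$. Proposition V.1 therefore separates a vanishing statistical error from a constant error in polynomial time. It applies to ADMM with any polynomial budget. The difficulty lies in producing nonnegative factors, since these tensors can be denoised efficiently if signed factors are allowed.

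**Remark V.2.** The idea of the reduction is as follows. When $r=1$, each Fourier slice of $\mathcal A\diamond\mathcal B$ is an outer product. If a slice is zero, one of the two factors vanishes at that frequency, and the data do not reveal which. This is a Boolean variable. Other slices force some Fourier coefficients of a tube of one factor to be large. Nonnegativity then forces that tube to be nonzero at one of three such frequencies. This is a clause.

## VI. Optimization Algorithm

Let $T=\lceil2\delta^{-2}\log(rn_3+1)\rceil$. The unknown of our linear program is the joint law $\mu$ of random variables

$$U_1,\dots,U_T\in([n_1]\times\mathbb Z_{n_3})^r,\qquad J\in[n_2],\qquad V\in([r]\times\mathbb Z_{n_3})\cup\{*\}.$$

In the intended solution, each $U_t$ samples one position from each lateral slice of $\mathcal A$, and $(J,V)$ samples a position of $\mathcal B$.

A *history* is a value $h$ of $U_{\le t}=(U_1,\dots,U_t)$ with $0\le t<T$, and $\mu(h)$ denotes its probability. For $l\in[r]$, define the matrix

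$$P_{h,l}\big((i,k),(j,k')\big)=cn\,\mu\big[U_{\le t}=h,\ U_{t+1,l}=(i,k),\ J=j,\ V=(l,k')\big].$$

For such a matrix $P$, put $\pi(P)_{ijk}=\sum_{k'}P((i,k-k'),(j,k'))$. Then $\|\pi(P)\|_1\le\|P\|_1$. Moreover, $\mathcal A\diamond\mathcal B=\sum_l\pi(\mathbf a_l\mathbf b_l^T)$, where $\mathbf a_l(i,k)=\mathcal A_{ilk}$ and $\mathbf b_l(j,k)=\mathcal B_{ljk}$.

We require that $J$ be uniform and independent of $U_{\le T}$, and that every history satisfy

$$\sum_l\pi(P_{h,l})\in\mu(h)\,\mathfrak K,\qquad \sum_l\sum_{v}\max_uP_{h,l}(u,v)\le\mu(h)\,S. \tag{6}$$

With auxiliary variables, all these conditions are linear in $\mu$.

**Algorithm 1** (factorization).

- **Step 1.** Solve the linear program, or report that it is infeasible.
- **Step 2.** For each $h$ with $\mu(h)>0$, put $\bar P_l=P_{h,l}/\mu(h)$ and $\mathcal X=\sum_l\pi(\bar P_l)$. Let $\mathbf p_l$ and $\mathbf q_l$ be the vectors of row and column sums of $\bar P_l$. Set
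$$\mathbf a_l=\mathbf p_l/\|\mathbf p_l\|_\infty,\qquad\mathbf b_l=\|\mathbf p_l\|_\infty\,\mathbf q_l/\|\bar P_l\|_1,$$
with both vectors zero if $\bar P_l=0$.
- **Step 3.** Return the triple $(\mathcal X,\mathcal A,\mathcal B)$ with the smallest $\|\mathcal X-\mathcal A\diamond\mathcal B\|_1$.

**Algorithm 2** (estimation).

- **Step 1.** For $z\in\Omega$, choose a convex piecewise linear $g_z\ge0$ with $O(\kappa)$ rational pieces that is within $c^2/\kappa$ of $(x-\mathcal Y_z)^2$ on $[0,c/2]$. Put
$$\mathfrak K_v=\Big\{0\le\mathcal X\le c/2:\ \sum_{z\in\Omega}g_z(\mathcal X_z)\le vc^2\Big\}.$$
- **Step 2.** By bisection, find the least integer $v\ge0$ for which Algorithm 1 succeeds on $\mathfrak K_v$ with $S=sc/2$ and $\delta=\gamma/\kappa^2$. Let $(\mathcal X,\mathcal A,\mathcal B)$ be its output.
- **Step 3.** Independently replace each nonzero entry $b$ of $\mathcal B$ by $b/p$ with probability $p=1\wedge(\kappa b/c)$, and by $0$ otherwise. Return $\mathcal A$ and the resulting tensor $\widetilde{\mathcal B}$.

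## VII. Concluding Remarks

At fixed inner dimension, sparse NTF under the tensor-tensor product is harder than both NMF and the tensor SVD. Finding a nonnegative product with small mean squared error is NP-hard. Small mean absolute error takes quasi-polynomial time, and in that time truncation also gives small mean squared error.

These are worst-case statements. The constant $\varepsilon_0$ is very small, and the linear program is too large for practical use. We do not know whether the dependence of the exponent on $r$ and $\gamma$ is optimal. It would also be useful to find conditions, satisfied by image data, that permit polynomial time.

## Appendix A. Proof of Theorem IV.1

*Feasibility.* Suppose that $\mathcal A\diamond\mathcal B\in\mathfrak K$ and that (4) holds. Draw all $U_{t,l}$ independently from $\mathbf a_l/\|\mathbf a_l\|_1$, using any law if $\mathbf a_l=0$. Independently, let

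$$\mu[J=j,V=(l,k)]=\|\mathbf a_l\|_1\mathcal B_{ljk}/(cn).$$

For fixed $j$, these numbers sum to $\sum_{i,k}(\mathcal A\diamond\mathcal B)_{ijk}/(cn)\le1/n_2$. Give the remainder of the mass $1/n_2$ to $(j,*)$. Then $P_{h,l}=\mu(h)\mathbf a_l\mathbf b_l^T$, so (6) holds.

*Rounding.* Let $\mu$ be any feasible solution. Every candidate in Step 2 has $\mathcal X\in\mathfrak K$. It also satisfies (4), because

$$\|\mathbf b_l\|_1=\|\mathbf p_l\|_\infty\le\sum_v\max_u\bar P_l(u,v).$$

Since $J$ is independent of $U_{\le T}$, the chain rule gives

$$\sum_{t=0}^{T-1}I(U_{t+1};J,V\mid U_{\le t})=I(U_{\le T};V\mid J)\le\log(rn_3+1).$$

Hence some history $h$ of positive probability has $I(U_{t+1};J,V\mid U_{\le t}=h)\le\delta^2/2$. Condition on this history.

Let $\ell$ be the first component of $V$, with $\ell=*$ if $V=*$. Since $\ell$ is a function of $V$, we have $I(U_{t+1};J,V\mid\ell)\le\delta^2/2$. Up to the factor $cn\Pr[\ell=l]$, the matrix $\bar P_l$ is the joint law of $U_{t+1,l}$ and $(J,V)$ given $\ell=l$, and $\mathbf a_l\mathbf b_l^T$ is the product of its marginals. Pinsker's and Jensen's inequalities yield

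$$\|\mathcal X-\mathcal A\diamond\mathcal B\|_1\le\sum_l\|\bar P_l-\mathbf a_l\mathbf b_l^T\|_1\le cn\sqrt{2I(U_{t+1};J,V\mid\ell)}\le\delta cn.$$

The linear program has size $(n_1n_3)^{O(rT)}$ times a polynomial in the input size, which gives the running time. ∎

## Appendix B. Proofs of Theorem IV.2 and Proposition IV.1

Write $G(\mathcal Z)=\sum_{z\in\Omega}(\mathcal Z_z-\mathcal Y_z)^2$ and $\mathcal R=\mathcal A\diamond\mathcal B-\mathcal X$. By (2), Algorithm 1 succeeds whenever $\mathcal X^*\in\mathfrak K_v$. Therefore

$$G(\mathcal X)\le G(\mathcal X^*)+2|\Omega|c^2/\kappa+c^2,\qquad\|\mathcal R\|_1\le cm/\kappa^2. \tag{7}$$

*Step 1: sampling and truncation.* Let $\mathbb E'$ be the expectation over Step 3 of Algorithm 2. Then $\mathbb E'\|\widetilde{\mathcal B}\|_0\le\kappa\|\mathcal B\|_1/c\le\kappa s$.

Put $\mathcal N=\mathcal A\diamond(\widetilde{\mathcal B}-\mathcal B)$ and $\omega_z=c/\kappa+|\mathcal R_z|$. The replacement of an entry $b$ has mean $b$ and variance at most $cb/\kappa$. Since $0\le\mathcal A\le1$,

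$$\mathbb E'\mathcal N_z=0,\qquad\mathbb E'\mathcal N_z^2\le\frac c\kappa(\mathcal A\diamond\mathcal B)_z\le c\,\omega_z.$$

Because $\mathcal X\le c/2$, the amount removed by truncation satisfies

$$\mathcal O_z:=(\mathcal X_z+\mathcal R_z+\mathcal N_z-c)_+\le|\mathcal R_z|+\frac{\mathcal N_z^2}{2c},\qquad\mathbb E'\mathcal O_z\le\tfrac32\omega_z. \tag{8}$$

Summing over $z$ proves the MAE bound.

Next, $\widetilde{\mathcal X}-\mathcal X=\mathcal R+\mathcal N-\mathcal O$, and $|\widetilde{\mathcal X}_z-\mathcal X_z|\le c\wedge(|\mathcal R_z|+|\mathcal N_z|)$. With $\bar\omega_z=\omega_z\wedge c$, it follows that

$$|\mathbb E'(\widetilde{\mathcal X}_z-\mathcal X_z)|\le\tfrac52\bar\omega_z,\qquad\mathbb E'(\widetilde{\mathcal X}_z-\mathcal X_z)^2\le4c\,\bar\omega_z. \tag{9}$$

Expanding the squares gives $\mathbb E'G(\widetilde{\mathcal X})-G(\mathcal X)\le7\sum_{z\in\Omega}(c+|W_z|)\bar\omega_z$. We have $\bar\omega_z^2\le2c^2/\kappa^2+2c|\mathcal R_z|$, so (7) gives $\mathbb E\sum_{z\in\Omega}\bar\omega_z^2\le4mc^2/\kappa^2$. By the Cauchy–Schwarz inequality and (7),

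$$\mathbb E[G(\widetilde{\mathcal X})-G(\mathcal X^*)]\le C(\nu+c)^2(m/\kappa+1). \tag{10}$$

*Step 2: uniform deviation.* For a fixed tensor $0\le\mathcal Z\le c$, put

$$H(\mathcal Z)=\frac\gamma4\|\mathcal Z-\mathcal X^*\|_F^2-G(\mathcal Z)+G(\mathcal X^*),\qquad\lambda=\frac1{8(\nu+c)^2}.$$

With $x=\mathcal Z_z-\mathcal X^*_z$, condition (3) gives

$$\mathbb Ee^{-\lambda(x^2-2xW_z)}\le e^{-\lambda x^2/2}\le1-\lambda x^2/4.$$

Averaging over the event $z\in\Omega$ and multiplying over $z$ shows that $\mathbb Ee^{\lambda H(\mathcal Z)}\le1$.

Consider all truncated nonnegative products of inner dimension $r$ whose second factor has $d$ nonzero entries. Round their entries down to multiples of $c/n$, and call the resulting set $\Gamma_d$. There are at most $n^d$ supports. For each support, the rounded tensor is determined by the signs of $n^2$ quadratic polynomials in $rn_1n_3+d\le2n$ variables. By Fact II.2,

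$$\log|\Gamma_d|\le C(rn_1n_3+d)\log n.$$

The random variable $\sum_d2^{-d-1}|\Gamma_d|^{-1}\sum_{\mathcal Z\in\Gamma_d}e^{\lambda H(\mathcal Z)}$ has expectation at most $1$. Keep only the term of the rounding of $\widetilde{\mathcal X}$, and apply Jensen's inequality. Rounding changes $H$ by at most $C(\nu+c)^2$ in expectation, so

$$\mathbb EH(\widetilde{\mathcal X})\le C(\nu+c)^2(rn_1n_3+\kappa s)\log n.$$

Adding (10) and dividing by $m/4$ proves (5).

For Proposition IV.1, the Gaussian moment generating function is $e^{\sigma^2\lambda^2/2}$. The Laplace one is $(1-\tau^2\lambda^2)^{-1}\le e^{2\tau^2\lambda^2}$ for $\tau^2\lambda^2\le1/2$. The centered Poisson one is $\exp(\mathcal X_z^*(e^\lambda-1-\lambda))\le e^{c\lambda^2}$ for $|\lambda|\le1$. ∎

## Appendix C. Encoding a Formula in a Tensor

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(x)=e^{2\pi\mathrm ix}$. For a measure or density $f$ on $\mathbb T^d$, put $\hat f(w)=\int\chi(-\langle w,\theta\rangle)\,f(d\theta)$. The Fejér density $\Phi_L$ on $\mathbb T$ has $\hat\Phi_L(h)=(1-|h|/L)_+$ and $0\le\Phi_L\le L$. Fix $L=10^5$.

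### A. One clause

Let $\mathbf x_\ell,\mathbf y_\ell$, for $\ell\in\mathbb Z_3$, be the standard basis of $\mathbb Z^6$, and let $\mathsf W=\{w\in\mathbb Z^6:\|w\|_\infty<L\}$. The six *test frequencies* are $\mathbf y_\ell$ (first kind) and $\mathbf x_\ell-\mathbf y_{\ell+1}+\mathbf y_{\ell+2}$ (second kind).

**Lemma C.1.** *There are probability densities $f_o$ on $\mathbb T^6$, for $o\in\mathbb Z_3$, with Fourier support in $\mathsf W$, such that:*

*(i) $\hat f_o(h\mathbf x_\ell)=0$ whenever $\ell\ne o$ and $h\ne0$.*

*(ii) For each test frequency $\mathbf z$, the density $g_{\mathbf z}$ of $\langle\mathbf z,\theta\rangle$ under $f_o$ does not depend on $o$. It takes values in $[\zeta_0,L]$ for an absolute constant $\zeta_0>0$. The coefficient $\hat g_{\mathbf z}(1)$ is $\frac2\pi(1-\frac1L)$ for the first kind and $(1-\frac1L)^3$ for the second.*

*Moreover:*

*(iii) Let $\alpha$ be any probability measure on $\mathbb T^6$ with $|\hat\alpha|\ge0.63$ at the test frequencies of the first kind and $|\hat\alpha|\ge0.9995$ at those of the second. Then $|\hat\alpha(\mathbf x_\ell)|\ge0.06$ for some $\ell$.*

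*Proof.* Let $\omega$ be uniform on $[-\frac14,\frac14]$. Consider the random point with coordinates

$$y_o=\omega,\qquad y_\ell=-\omega\ \ (\ell\ne o),\qquad x_\ell=y_{\ell+1}-y_{\ell+2}.$$

Add independent noise with density $\Phi_L$ to each coordinate, and let $f_o$ be the resulting density.

For $\ell\ne o$, the coordinate $x_\ell=\pm2\omega$ is uniform on $\mathbb T$, which gives (i). For the first kind, $g_{\mathbf z}$ is the convolution of $\Phi_L$ with the law of $\omega$. For the second kind, it is $\Phi_L*\Phi_L*\Phi_L$. Both are continuous and strictly positive, because $\Phi_L$ has finitely many zeros. This gives (ii).

For (iii), the characters $\chi_w=\chi(\langle w,\cdot\rangle)$ are unit vectors in $L^2(\alpha)$ with $|\langle\chi_w,\chi_{w'}\rangle|=|\hat\alpha(w-w')|$. Multiply the three vectors $\chi_{\mathbf y_\ell}$ by phases so that their inner products with $1$ are positive. Their sum has norm at least $1.89$. Hence some $w=\mathbf y_{\ell+1}-\mathbf y_{\ell+2}$ satisfies

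$$|\hat\alpha(w)|\ge(1.89^2-3)/6>0.095.$$

Since $|\hat\alpha(\mathbf x_\ell-w)|\ge0.9995$, the vector $\chi_{\mathbf x_\ell}$ is within $\sqrt{0.001}<0.032$ of a unimodular multiple of $\chi_w$. This proves (iii). ∎

### B. A table of clauses

A clause on three distinct variables is *positive* if no variable is negated, and *negative* if all are. A *table* consists of positive clauses $Q^+_{ip}$ and negative clauses $Q^-_{ip}$, for $i\in[M]$ and $p\in[K]$. The $K$ clauses with a given sign and a given $i$ form a *line*. We require:

- **(T1)** The clauses of a line have disjoint sets of variables.
- **(T2)** A clause shares at most one variable with any line of the opposite sign.

**Lemma C.2.** *There is an absolute constant $C_0$ with the following property. Given a table and a prime $N\ge(M2^K)^{C_0}$, one can compute a tensor $\mathcal Y$ of size $12MK\times12MK\times N$, in time polynomial in $N$ and in the number of digits. Its entries lie in $[\zeta_0,L]$, and each tube has average $1$. If the clauses are simultaneously satisfiable, then $\mathcal Y$ is elementary.*

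*Suppose instead that every assignment violates at least $\eta MK$ clauses. Let $\mathcal X$ be elementary with $\varepsilon:=\operatorname{MAE}(\mathcal X,\mathcal Y)\le10^{-6}\eta$.*

*(a) If any two lines of opposite signs share at most one variable, then $\varepsilon\ge10^{-5}\eta K/M$.*

*(b) If every line shares variables with at most $\Delta$ lines of the opposite sign, then*

$$\operatorname{MSE}(\mathcal X,0)\ge\frac{\exp(10^{-6}\eta K/\Delta)}{64\,(12MK)^6}.$$

*Proof.* **Step 1: labels.** Give each variable $v$ a positive integer label $u_v$. For every pair of lines of opposite signs, we require that their variables satisfy no nontrivial integer relation $\sum_vh_vu_v=0$ with $|h_v|\le2L$. Choose the labels one at a time. There are at most $M^2(4L+1)^{6K}$ relations, and each excludes at most one value of its last label. So labels of size $(M2^K)^{O(1)}$ suffice. Let $\mathbf u_Q\in\mathbb Z^3$ list the labels of a clause $Q$, and let $D=L\max_vu_v$.

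**Step 2: frequencies.** Let $\Lambda=\mathbb Z\oplus(\mathbb Z^3)^{6K}$, with one block $\mathbb Z^3$ for each triple $(\pm,p,\ell)$. Define bilinear maps $\Psi_p^\pm:\mathbb Z^6\times\mathbb Z^3\to\Lambda$ as follows.

- $\Psi_p^\pm(\mathbf x_\ell,\mathbf u)$ is the $\ell$th entry of $\mathbf u$, placed in the first summand.
- $\Psi_p^\pm(\mathbf y_\ell,\mathbf u)$ is $\mathbf u$, placed in the block $(\pm,p,\ell)$.

Write $\xi_v=(u_v,0,\dots,0)\in\Lambda$. To the line $(\pm,i)$ attach the homomorphism

$$\psi_i^\pm(w_1,\dots,w_K)=\sum_p\Psi_p^\pm(w_p,\mathbf u_{Q_{ip}^\pm}).$$

It is injective on $\mathsf W^K$. Indeed, the blocks determine the $\mathbf y$-coordinates, and the first summand determines the $\mathbf x$-coordinates by (T1) and Step 1.

A *probe* is a triple $(\pm,p,\mathbf z)$, where $\mathbf z$ is a test frequency. To it attach the density $\Phi_D^{\otimes3}$ and the homomorphism $\Psi_p^\pm(\mathbf z,\cdot)$.

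Let $\Sigma\subset\Lambda$ be the union of the sets $\psi_i^\pm(\mathsf W^K)$ and the images of the Fourier supports of the probes. Its cardinality and its coordinates are at most $(M2^K)^{O(1)}$. Choose a homomorphism $\phi:\Lambda\to\mathbb Z_N$ that is injective on $\Sigma$. For large $C_0$ this can be done one basis vector at a time, since each nonzero difference of two points of $\Sigma$ excludes one value at its last nonzero coordinate.

For a trigonometric density $f$ on $\mathbb T^d$ and a homomorphism $\psi:\mathbb Z^d\to\Lambda$, define

$$[f,\psi](k)=\sum_w\hat f(w)\,\chi\big(\phi(\psi w)k/N\big),\qquad k\in\mathbb Z_N.$$

Each entry is a value of $f$, and is therefore nonnegative. If the images of both Fourier supports lie in $\Sigma$, then

$$\frac1N\big([f,\psi]*[f',\psi']\big)(k)=\sum_{\psi w=\psi'w'}\hat f(w)\hat f'(w')\,\chi\big(\phi(\psi w)k/N\big). \tag{11}$$

**Step 3: the tensor.** The first index of $\mathcal Y$ runs over the positive lines and the negative probes. The second runs over the negative lines and the positive probes. Each line is repeated $6K$ times, and each probe $M$ times.

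For a line $(\pm,i)$ and a probe $(\pm,p,\mathbf z)$ of the same sign, put $Q=Q_{ip}^\pm$ and $\lambda=\Psi_p^\pm(\mathbf z,\mathbf u_Q)$. Their tube is

$$k\mapsto\sum_{|h|<L}\hat g_{\mathbf z}(h)\,\hat\Phi_D^{\otimes3}(h\mathbf u_Q)\,\chi\big(h\phi(\lambda)k/N\big). \tag{12}$$

Every other tube is identically $1$.

The entries of (12) are values of the convolution of $g_{\mathbf z}$ with a probability measure, so they lie in $[\zeta_0,L]$. Their average is $1$. The coefficient with $h=1$ is at least $(1-1/L)^3\hat g_{\mathbf z}(1)$. This exceeds $0.636$ for the first kind and $0.9999$ for the second.

**Step 4: the satisfiable case.** Fix a satisfying assignment, and choose the position $o(Q)$ of one true literal in each clause $Q$. Give the line $(\pm,i)$ the density $\bigotimes_pf_{o(Q_{ip}^\pm)}$. Every line and probe now has a vector $[f,\psi]$. Use these vectors as the tubes of $\mathcal A$ and, divided by $N$, as the tubes of $\mathcal B$. We check from (11) that $\mathcal A\diamond\mathcal B=\mathcal Y$.

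*Two probes.* A nonzero frequency of a probe is nonzero in a block of its own sign. So probes of opposite signs share only the frequency $0$, and their tube is $1$.

*A line and a probe.* Suppose $\psi_i^\pm(w)=\Psi_p^\pm(\mathbf z,\mathbf u)$. Some $\mathbf y$-coordinate of $\mathbf z$ equals $1$, and comparing that block gives $\mathbf u=h\mathbf u_Q$ with $|h|<L$. By injectivity, $w_p=h\mathbf z$ and the other components of $w$ vanish. Lemma C.1(ii) now gives (12).

*Two lines.* A common frequency has no $\mathbf y$-coordinates. By Step 1, it equals $\sum_vh_v\xi_v$, summed over the shared variables, with the same coefficients on both sides. Suppose $h_v\ne0$. One of the two clauses containing $v$ has a false literal at $v$, in a position $\ell\ne o(Q)$. By (T2), the component of $w$ for that clause is exactly $h_v\mathbf x_\ell$. Its coefficient vanishes by Lemma C.1(i). So the tube is $1$.

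**Step 5: conflicts in the unsatisfiable case.** Let $\mathcal X=\mathcal A\diamond\mathcal B$ be as in the lemma. Average the tubes of each factor over the repetitions of each line and probe. By convexity, this increases neither $\operatorname{MAE}(\mathcal X,\mathcal Y)$ nor $\operatorname{MSE}(\mathcal X,0)$. We may thus assume that each line and probe has a single factor tube.

Normalize each nonzero factor tube to a probability vector $\alpha$, and write $\hat\alpha(w)=\sum_k\alpha(k)\chi(-\phi(w)k/N)$ for $w\in\Lambda$. Call a tube of $\mathcal X$ *good* if its average absolute error is at most $10^{-4}$. For a good tube with normalized factors $\alpha,\alpha'$, the vector $\alpha*\alpha'$ is within $2\cdot10^{-4}$ in $\ell_1$ of the corresponding tube of $\mathcal Y/N$. Hence $\hat\alpha\hat\alpha'$ is everywhere within $2\cdot10^{-4}$ of the Fourier coefficients of that tube.

Call the clause $Q_{ip}^\pm$ *good* if its line forms good tubes with all six probes $(\pm,p,\mathbf z)$. Each pair of a line and a probe occupies $6MK$ of the $(12MK)^2$ tubes. So at most $24\cdot10^4\varepsilon MK\le\eta MK/2$ clauses are not good.

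Let $Q=Q_{ip}^\pm$ be good, and let $\alpha$ be the normalized tube of its line. The function $w\mapsto\hat\alpha(\Psi_p^\pm(w,\mathbf u_Q))$ is the Fourier transform of a probability measure on $\mathbb T^6$. By Step 3 and $|\hat\alpha'|\le1$, it meets the hypothesis of Lemma C.1(iii). Therefore $|\hat\alpha(\xi_v)|\ge0.06$ for some variable $v$ of $Q$. Fix one such $v$, and say that $Q$ *claims* it.

Set a variable to true exactly when a good positive clause claims it. A good clause is then violated only if it is negative and claims a variable that a good positive clause also claims. Call this a *conflict*. At least $\eta MK/2$ negative clauses are in conflict. For each of them, the two lines involved satisfy

$$|\hat\alpha(\xi_v)\hat\alpha'(\xi_v)|\ge\sigma_0:=0.0036. \tag{13}$$

Their tube in $\mathcal Y$ is constant, so their tube in $\mathcal X$ is not good.

In case (a), these conflicts involve distinct pairs of lines, and each pair occupies $36K^2$ tubes. Hence

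$$\varepsilon\ge10^{-4}\cdot\frac{\eta MK}2\cdot\frac{36K^2}{(12MK)^2}\ge10^{-5}\frac{\eta K}M.$$

**Step 6: many conflicts create large entries.** In case (b), one pair of lines has $K'\ge\eta K/(2\Delta)$ conflicts. They occur at distinct variables by (T1). Let $\varrho=N\,\alpha*\alpha'$, and let $\mathbb E$ denote the average over $k\in\mathbb Z_N$. By (13), for suitable phases $\theta_v$ the function

$$F(k)=\sum_v\cos\big(2\pi\phi(\xi_v)k/N+\theta_v\big),$$

summed over these $K'$ variables, satisfies $\mathbb E[\varrho F]\ge\sigma_0K'$.

Every nontrivial $\{0,\pm1\}$-combination of these $\xi_v$ is a nonzero point of $\Sigma$, so $\phi$ does not vanish on it. Using $e^{\sigma_0x}\le\cosh\sigma_0+x\sinh\sigma_0$ for $|x|\le1$ and expanding the product gives

$$\mathbb Ee^{\sigma_0F}\le(\cosh\sigma_0)^{K'}\le e^{\sigma_0^2K'/2}.$$

By Jensen's inequality and the variational inequality for relative entropy,

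$$\log\mathbb E\varrho^2\ge\mathbb E[\varrho\log\varrho]\ge\sigma_0\mathbb E[\varrho F]-\log\mathbb Ee^{\sigma_0F}\ge\frac{\sigma_0^2K'}2\ge10^{-6}\frac{\eta K}\Delta.$$

It remains to bound the average of this tube of $\mathcal X$ from below. Put $n_1=12MK$. The tube averages of $\mathcal X$ form a nonnegative matrix of rank one whose entries sum to at most $2n_1^2$. Each of our two lines forms a good tube with some probe, and these two tubes have averages at least $1/2$. The tube of the two probes has average at most $2n_1^2$. So the tube of the two lines has average at least $1/(8n_1^2)$. It alone contributes at least $\mathbb E\varrho^2/(64n_1^6)$ to $\operatorname{MSE}(\mathcal X,0)$, which proves (b). ∎

## Appendix D. Proofs of Theorems V.1 and V.2 and Proposition V.1

### A. Two tables

Start from a formula given by Fact II.1. For each variable $v$, introduce new variables $v',v_1,v_2,v_3$. Replace the literal $\neg v$ by $v'$, and add the four clauses

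$$v_1\vee v_2\vee v_3,\qquad\neg v\vee\neg v'\vee\neg v_j\quad(j=1,2,3).$$

Satisfiability is preserved. If $v$ and $v'$ are both true, one of these four clauses fails. So an assignment that violates $t$ new clauses violates at most $5t$ old ones.

Now add a disjoint copy of the formula with all signs reversed. The result has $q$ positive and $q$ negative clauses, where $q\le q_0(\log q_0)^{O(1)}$. Each variable occurs a bounded number of times, and clauses of opposite signs share at most one variable. In the unsatisfiable case, every assignment violates at least $\eta_0q$ clauses, for an absolute constant $\eta_0>0$. We may assume that $q$ is large.

*First table.* Let $M=q$ and $K=\lceil C_1\log q\rceil$. Take $K$ copies of the formula on disjoint variables, and let each line consist of the $K$ copies of one clause. Conditions (T1) and (T2) hold. In the unsatisfiable case, Lemma C.2(b) applies with $\eta=\eta_0$ and $\Delta=O(1)$. For a large constant $C_1$, its lower bound exceeds $q$. The prime $N$ can be taken polynomial in $q$.

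*Second table.* Let $K=\lceil\sqrt q\rceil$ and $M=C_2K$. Call two clauses adjacent if they share a variable. Place the clauses one at a time. Put a clause $Q$ into a line of its sign that

- is not full,
- contains no clause within distance two of $Q$, and
- shares no variable with any line of the opposite sign that contains a neighbor of $Q$.

These conditions exclude at most $q/K+O(1)+O(K)$ lines, so a constant $C_2$ suffices. The second condition keeps the neighbors of any clause in distinct lines. The third then ensures, by induction, that two lines of opposite signs share at most one variable.

Fill the empty positions with clauses on fresh variables. Conditions (T1) and (T2) hold. In the unsatisfiable case, Lemma C.2(a) applies with $\eta=\eta_0/(4C_2)$. The prime $N$ can be taken to be $2^{O(\sqrt q)}$.

Consequently, there is an absolute constant $\varepsilon_1\in(0,1)$ such that, in the unsatisfiable case:

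- **(S1)** For the first table, every elementary $\mathcal X$ with $\operatorname{MAE}(\mathcal X,\mathcal Y)\le\varepsilon_1$ has $\operatorname{MSE}(\mathcal X,0)\ge q$.
- **(S2)** For the second table, no elementary $\mathcal X$ has $\operatorname{MAE}(\mathcal X,\mathcal Y)\le\varepsilon_1$.

### B. From inner dimension one to inner dimension $\rho$

Consider tensors whose tube lengths are pairwise coprime. Form their Kronecker product, and identify its third index with a cyclic group by the Chinese remainder theorem. A Kronecker product of elementary tensors is elementary. Conversely, averaging an elementary tensor on the product index set over the indices of all but one factor gives an elementary tensor.

**Lemma D.1.** *Let $\mathcal Y=\mathcal Y_0\otimes\mathcal Y_1\otimes\dots\otimes\mathcal Y_d$, where each $\mathcal Y_j$ is nonnegative with average entry $1$. Let $\mathcal X$ be a nonnegative product of inner dimension $\rho$. Then there are $j\in[d]$ and an elementary $\mathcal X'$ such that*

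$$\operatorname{MAE}(\mathcal X',\mathcal Y_j)\le2\operatorname{MAE}(\mathcal X,\mathcal Y)+2\sqrt{\frac{2\log\rho}d},\qquad\operatorname{MSE}(\mathcal X',0)\le4\rho^2\operatorname{MSE}(\mathcal X,0).$$

*Proof.* Write $\mathcal X=\sum_{l=1}^\rho\mathcal X^l$ with each $\mathcal X^l$ elementary. Draw an index $Z=(Z_0,\dots,Z_d)$ from $\mathcal Y/n$. Then draw $\ell=l$ with probability $\mathcal X^l_Z/\mathcal X_Z$, choosing arbitrarily if $\mathcal X_Z=0$. The law of $(\ell,Z)$ is at $\ell_1$ distance $\operatorname{MAE}(\mathcal X,\mathcal Y)$ from the measure $(l,z)\mapsto\mathcal X^l_z/n$.

The $Z_j$ are independent, so $\sum_jI(\ell;Z_j)\le I(\ell;Z)\le\log\rho$. Choose $j\in[d]$ with $I(\ell;Z_j)\le(\log\rho)/d$. Let $p_l=\Pr[\ell=l]$, and let $\bar{\mathcal X}^l$ be the average of $\mathcal X^l$ over the indices of the other factors. Marginalization and Pinsker's inequality give

$$\sum_l\operatorname{MAE}(\bar{\mathcal X}^l,p_l\mathcal Y_j)\le\operatorname{MAE}(\mathcal X,\mathcal Y)+\sqrt{2(\log\rho)/d}.$$

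The indices with $p_l\ge1/(2\rho)$ have total probability at least $1/2$. For one of them, $\mathcal X'=\bar{\mathcal X}^l/p_l$ satisfies the first bound. The second follows from $0\le\mathcal X^l\le\mathcal X$ and Jensen's inequality. ∎

### C. Completion of the proofs

Put $\varepsilon_0=\varepsilon_1/4$, and choose $d\ge1$ with $\sqrt{2(\log\rho)/d}\le\varepsilon_0$. For either table, apply Lemma C.2 with the first $d$ admissible odd primes $N_1,\dots,N_d$ to obtain $\mathcal Y_1,\dots,\mathcal Y_d$.

Let $N_0$ be the least power of two exceeding $(N_1\cdots N_d)^{1/\beta}$, and put $n_3=N_0N_1\cdots N_d$. Let $\mathcal Y_0$ be the all-ones tensor of size $n_3\times n_3\times N_0$. It is elementary, with a second factor that has one nonzero entry per tube. The reduction outputs $\mathcal Y=\mathcal Y_0\otimes\dots\otimes\mathcal Y_d$.

If the formula is satisfiable, then $\mathcal Y$ is elementary, and its second factor has at most $n_2N_1\cdots N_d\le n_2n_3^\beta$ nonzero entries. Hence $\mathcal Y\in\mathfrak P$ with $\zeta=\zeta_0^d$ and $c=2L^d$.

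*Proof of Theorem V.1.* Use the first table, so that the reduction takes polynomial time. Suppose the formula is unsatisfiable, and some nonnegative product $\mathcal X$ of inner dimension $\rho$ has $\operatorname{MSE}(\mathcal X,\mathcal Y)<\varepsilon_0^2$. Then $\operatorname{MAE}(\mathcal X,\mathcal Y)<\varepsilon_0$ and $\operatorname{MSE}(\mathcal X,0)\le c^2$. Lemma D.1 gives an elementary $\mathcal X'$ with $\operatorname{MAE}(\mathcal X',\mathcal Y_j)\le\varepsilon_1$ and $\operatorname{MSE}(\mathcal X',0)\le4\rho^2c^2$. This contradicts (S1) for large $q$. ∎

*Proof of Theorem V.2.* Use the second table. In the unsatisfiable case, Lemma D.1 and (S2) show that $\operatorname{MAE}(\mathcal X,\mathcal Y)\ge\varepsilon_0$ for every nonnegative product of inner dimension $\rho$. The reduction takes time $2^{O(\sqrt q)}$, and $\log n=O(\sqrt q)$. An algorithm as in the theorem would therefore decide 3-SAT in time $\exp(O(q/(\log q)^C))$. For a large absolute constant $C$, this is $2^{o(q_0)}$. ∎

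*Proof of Proposition V.1.* Given $\mathcal Y$, simulate the observations with $\mathcal X^*=\mathcal Y$. The entrywise error $n^{-3}$ changes their law by $o(1)$ in total variation. Run the estimator. Accept if its product has MSE at most $\varepsilon_0^2/2$ from the given tensor in part 1, or MAE at most $\varepsilon_0/2$ in part 2.

For large $n$, a tensor arising from an unsatisfiable formula is never accepted. By Markov's inequality, one arising from a satisfiable formula is accepted with probability at least $2/3$. This gives a randomized algorithm for 3-SAT that runs in polynomial time in part 1 and in time $2^{o(q_0)}$ in part 2. ∎
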